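# How many extra noisy observations make optimal observability approximable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP), the sensors determine how well an agent can act. The optimal observability problem asks whether $B$ observations suffice to keep the expected reward below a threshold. It is undecidable, and the known algorithms cover positional strategies only. We remove this restriction by allowing noisy observations and a slightly larger budget. Let the goal be reachable from every state, and let $\varepsilon>0$. We compute a noisy observation function with $B+2$ observations and a finite-memory strategy whose expected reward is at most $\varepsilon$ above the infimum over all strategies and all functions with $B$ observations. One extra observation suffices if rewards are paid only at the goal. It also suffices, without any assumption on the model, for maximizing the probability of reaching the goal. In these two cases the result is tight: with no extra observation, approximation is undecidable for every $B$. The key step shows that adding at most two rare alarms to any POMDP lets an agent match its optimal value, up to $\varepsilon$, within a computable horizon, provided the agent may give up at a finite penalty.

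## 1 Introduction

POMDPs model agents that act on incomplete information [11]. Their sensors are usually taken as given. Konsta, Lluch Lafuente and Matheja [12] made the sensors part of the design. Their *optimal observability problem* asks whether a Markov decision process (MDP) can be equipped with at most $B$ observations so that its minimal expected reward does not exceed a threshold. They proved this undecidable and developed algorithms for positional strategies. However, memory is the natural substitute for a missing sensor, so a designer would like a guarantee against *all* strategies.

We obtain such a guarantee from noise. Consider an agent placed at random in one of $n$ rooms. It may wait for free, and it must eventually name its room, paying $1$ for a wrong answer. If each room always emits the same one of $B\le n$ observations, the agent pays at least $1-B/n$ on average. Now let all rooms look alike, except that room $i$ emits a *ping* with probability $\delta^i$ in each step. For small $\delta$, the time of the first ping almost determines the room. Two observations thus bring the payment arbitrarily close to $0$.

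In a general POMDP this trick meets several obstacles. Waiting changes the state and may be expensive. Frequent pings drown out rare ones, so some states can never be identified. Each ping also displaces an ordinary observation that may have been essential. We show that pings can nevertheless be arranged to remove the source of undecidability, namely the lack of a computable bound on how long a good strategy must run.

**The problem.** We study the *augmented observability problem*: compute an observation function with $B+k$ observations and a strategy that together are at least as good, up to $\varepsilon$, as every design with $B$ observations. The competing designs may use noise and unbounded memory. We want $k$ to be a small constant, independent of the MDP and of $\varepsilon$.

**Contributions.** A *dead end* is a state from which the goal cannot be reached.

1. We solve the problem with $k=2$ for MDPs without dead ends, and with $k=1$ if, in addition, rewards are paid only at the goal. For reachability probabilities, $k=1$ suffices in all MDPs. For rewards in MDPs with dead ends, we obtain a guarantee that allows failure with probability $\varepsilon$ (Theorem 1).
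2. We show in Section 3.2 that $k=0$ is impossible for every fixed $B$. Moreover, no constant $k$ works if the computed function must be deterministic, or if dead ends are present and the goal must be reached almost surely.
3. We prove in Section 4 a horizon bound for every POMDP in which the agent may quit at a finite penalty. After adding at most two rare observations, a doubly exponential number of steps suffices to match the original value up to $\varepsilon$ (Theorem 3). This gives doubly exponential algorithms when the competitors are the deterministic observation functions of [12].

**Related Work.** Zvizdenco et al. [17] greatly improve the scalability of the positional algorithms of [12]. Chatterjee, Chmelík and Topcu [6] synthesize observations for almost-sure reachability under a memory bound. For a given POMDP, the reachability value cannot be approximated [7,14]. The minimal expected reward can be approximated if every step has a positive reward [5], so the difficulty in our setting comes from steps with reward zero.

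The closest work concerns *revealing* POMDPs, in which the current state is announced with positive probability [4]. Their values can be approximated in exponential time [1,2]. This does not help with a budget: announcing states takes one observation per state, which is already enough for full observability. Values can also be approximated for posterior-deterministic POMDPs [9], a restriction on the dynamics that we do not need.

We borrow several ideas. End components are due to de Alfaro [8]. End components of belief supports are used in [1,4,9], and [1] waits for a revelation before steering to a chosen state of such a component. Widely separated rates are a classical device for perturbed Markov chains [10]. Competing against an optimum with fewer resources is standard in online algorithms [16]. What is new here, to our knowledge, is that a single observation, whose probability depends only on the current state, can take over the role of all revelations.

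## 2 Preliminaries

We use the model of [12], extended by the usual noisy observations [11]. For background, see [3].

*Notation.* $\mathit{Dist}(X)$ is the set of probability distributions on a finite set $X$. Distances between distributions are total variation distances. Two distributions at distance $d$ can be sampled jointly so that the samples differ with probability $d$.

### 2.1 Markov Decision Processes (MDPs)

**Definition 1 (MDPs).** An *MDP* $M=(S,I,G,\mathit{Act},P,\mathit{rew})$ consists of a finite set $S$ of states, a non-empty set $I\subseteq S$ of initial states, a set $G\subseteq S$ of goal states, a finite non-empty set $\mathit{Act}$ of actions, rational transition probabilities $P\colon S\times \mathit{Act}\to \mathit{Dist}(S)$, and rewards $\mathit{rew}\colon S\to\mathbb Q_{\ge0}$.

We write $Q=S\setminus G$ and $n=|Q|$. We assume $I\subseteq Q$, since initial goal states only contribute a fixed term. A *play* starts in a uniformly chosen initial state and ends when it enters $G$. Its reward is the sum of the rewards along it, including that of the last state. A *dead end* is a state from which no path leads to $G$. We say that $M$ has *terminal rewards* if $\mathit{rew}$ vanishes on $Q$.

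*Example 1.* The MDP $M_{\mathrm{room}}$ has initial states $s_1,\dots,s_n$ of reward $0$. Action $\mathit{wait}$ keeps the state. Action $\mathit{name}_i$ leads from $s_i$ to a goal of reward $0$, and from every other room to a goal of reward $1$. In the variant $M_{\mathrm{shuffle}}$, action $\mathit{wait}$ moves to a uniformly random room. Both MDPs have terminal rewards and no dead ends.

### 2.2 Partially Observable Markov Decision Processes

**Definition 2 (POMDPs).** An *observation function* is a map $\mathit{obs}\colon Q\to \mathit{Dist}(O)$ for a finite set $O$ of observations. It is *deterministic* if each $\mathit{obs}(s)$ is concentrated on one observation. We denote the resulting POMDP by $M\langle \mathit{obs}\rangle$.

Whenever the agent starts in or enters a state $s\in Q$, it receives a fresh sample of $\mathit{obs}(s)$. As in [12], it recognizes arrival in $G$, and this does not count towards the budget. It does not see rewards. The *distance* of two observation functions is the largest distance between their values at a state.

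A *strategy* chooses a distribution over actions from the previous observations and actions. Its expected reward $\mathsf{ExpRew}^\sigma(M\langle \mathit{obs}\rangle)$ is $\infty$ unless $G$ is reached almost surely. The infimum over all strategies is $\mathsf{MinExpRew}(M\langle \mathit{obs}\rangle)$. We use two standard facts. Every strategy is a mixture of deterministic ones. The expected reward of a finite-memory strategy can be computed exactly when all probabilities are rational.

## 3 The Augmented Observability Problem

### 3.1 Problem Statement

For a budget $B\ge1$, let
$$\mathsf{Opt}_B(M)=\inf\{\mathsf{MinExpRew}(M\langle \mathit{obs}\rangle)\mid \mathit{obs}\text{ has at most }B\text{ observations}\}.$$
Let $\mathsf{Opt}^{\det}_B(M)\ge \mathsf{Opt}_B(M)$ be the corresponding minimum over deterministic functions. The problem of [12] is to decide whether $\mathsf{Opt}^{\det}_B(M)\le\tau$.

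**Definition 3 ($k$-Augmented Observability Problem, $k$-AOP).** Given an MDP $M$, a budget $B$ and a rational $\varepsilon>0$, compute an observation function $\mathit{obs}$ with at most $B+k$ observations and a finite-memory strategy $\sigma$, both with rational probabilities, such that
$$\mathsf{ExpRew}^\sigma(M\langle \mathit{obs}\rangle)\le \mathsf{Opt}_B(M)+\varepsilon .$$

**Theorem 1 (Main result).** *Let $k=1$ if $M$ has terminal rewards, and $k=2$ otherwise. Given $M$, $B$ and a rational $\varepsilon>0$, each of the following tasks can be carried out by an algorithm.*

- *(a) If $M$ has no dead ends, solve the $k$-AOP.*
- *(b) For arbitrary $M$, compute a function with at most $B+1$ observations and a finite-memory strategy whose probability of reaching $G$ is at most $\varepsilon$ below the supremum attainable with $B$ observations.*
- *(c) For arbitrary $M$ and a rational $\tau\ge0$, either report correctly that $\mathsf{Opt}_B(M)>\tau$, or compute a function with at most $B+k$ observations and a finite-memory strategy that is allowed to give up. This strategy gives up with probability at most $\varepsilon$, reaches $G$ otherwise, and collects expected reward at most $\tau+\varepsilon$ until either happens.*

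*The computed functions may be noisy. If the comparison is only with deterministic functions with $B$ observations, doubly exponential time suffices.*

The proof occupies Section 4. The theorem also addresses the question that motivates [12], namely how few observations preserve the optimal reward.

**Corollary 1 (Minimal budget).** *Let $M$ have no dead ends, and let $\tau$ be a rational number at least as large as the optimal reward under full observability. Let $B^*$ be the least $B$ with $\mathsf{Opt}_B(M)\le\tau$. For every rational $\varepsilon>0$, one can compute a noisy function with at most $B^*+k$ observations and a finite-memory strategy with expected reward at most $\tau+\varepsilon$.*

*Proof.* Apply Theorem 1(a) for $B=1,2,\dots$ until the result has expected reward at most $\tau+\varepsilon$. This happens at $B=B^*$ at the latest. ∎

### 3.2 Undecidability

We first show that an extra observation is necessary. A *probabilistic automaton* has a finite set $X$ of states, a start state $q_0$, a set of accepting states, and a rational stochastic matrix $P_a$ for each letter $a$.

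**Proposition 1 (Condon and Lipton [7]; see [14] and [15, Sec. 4.3]).** *Fix $\gamma\in(0,1/2)$. No algorithm distinguishes automata that accept some word with probability at least $1-\gamma$ from automata that accept every word with probability at most $\gamma$.*

**Theorem 2 (No extra observation).** *Fix $B\ge1$. No algorithm distinguishes $\mathsf{Opt}^{\det}_B(M)\le0.01$ from $\mathsf{Opt}_B(M)\ge0.99$, even for MDPs with terminal rewards in $\{0,1\}$ and without dead ends. In particular, no algorithm solves the $0$-AOP for these MDPs.*

*Proof.* Take an automaton as in Proposition 1, with $\gamma=0.01$. We tag actions as in [12], but draw a fresh tag in every step, so that transmitting the tags uses up the whole budget.

*Construction of $M$.* The non-goal states are the pairs $(q,j)\in X\times\{1,\dots,B\}$, and those with $q=q_0$ are initial. The goals $\mathit{win}$ and $\mathit{lose}$ have rewards $0$ and $1$. An action is a pair $(a,j')$, where $a$ is a letter or $\mathit{end}$. In state $(q,j)$ it acts as follows:

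- If $j'\ne j$, it leads to $\mathit{lose}$.
- If $j'=j$ and $a=\mathit{end}$, it leads to $\mathit{win}$ if $q$ is accepting, and to $\mathit{lose}$ otherwise.
- If $j'=j$ and $a$ is a letter, it leads to each $(q',j'')$ with probability $P_a(q,q')/B$.

*Correctness.* If some word is accepted with probability at least $1-\gamma$, the agent observes the tag and plays that word, followed by $\mathit{end}$. Hence $\mathsf{Opt}^{\det}_B(M)\le\gamma$.

Otherwise, fix any $\mathit{obs}$ with at most $B$ observations and a deterministic strategy. Let $y=y_0\dots y_t$ be an observation sequence on which the strategy plays $(a_0,j_0),\dots,(a_t,j_t)$, where $a_t$ is the first $\mathit{end}$. A winning play must have exactly the tags $j_0,\dots,j_t$. The probability of seeing $y$ and winning is therefore
$$\sum_{q_1,\dots,q_t}[\,q_t\text{ accepts}\,]\ \prod_{i<t}P_{a_i}(q_i,q_{i+1})\ \prod_{i\le t}\frac{\mathit{obs}(q_i,j_i)(y_i)}{B}\ \le\ \gamma\,B^{-|y|}.$$
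These sequences $y$ form a prefix-free set, so $\sum_y B^{-|y|}\le1$ by Kraft's inequality. Thus every strategy wins with probability at most $\gamma$, and $\mathsf{Opt}_B(M)\ge1-\gamma$. Evaluating a solution of the $0$-AOP for $\varepsilon=1/2$ would distinguish the two cases. ∎

The proof bounds the probability of reaching $\mathit{win}$. It therefore also shows that $B+1$ cannot be replaced by $B$ in Theorem 1(b). The other two features of Theorem 1(a), noise and the absence of dead ends, are needed as well.

**Proposition 2.** *Fix any $k\ge0$. No algorithm solves the $k$-AOP on all MDPs. For MDPs without dead ends, no algorithm computes a deterministic function with at most $B+k$ observations and a finite-memory strategy with expected reward at most $\mathsf{Opt}^{\det}_B(M)+\varepsilon$.*

The proof adapts the reduction of [12] and is given in Appendix A.1.

## 4 Augmented Observability for Arbitrary Strategies

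Section 4.1 states the horizon bound behind Theorem 1. Section 4.2 partitions the states into components within which an informed agent could move for free. Section 4.3 studies an idealized process that is interrupted at random and restarted from a chosen state of its current component. This process is short and nearly optimal. Section 4.4 implements a restart with pings, Section 4.5 proves the horizon bound, and Section 4.6 derives the algorithms.

### 4.1 Quitting and Alarms

To treat all parts of Theorem 1 together, fix a *penalty* $f\colon Q\to\mathbb Q_{\ge0}$ and allow the agent to *quit*. A *step* is either an action or quitting. Taking an action in $s$ costs $\mathit{rew}(s)$, and entering a goal $g$ costs a further $\mathit{rew}(g)$. Quitting in $s$ ends the play and costs $f(s)$. The *cost* of a strategy is the expected total cost of its plays.

Let $\mathsf{Val}(\mathit{obs})$ be the infimum cost of strategies whose plays end almost surely. Then $\mathsf{Val}(\mathit{obs})\le \mathsf{MinExpRew}(M\langle \mathit{obs}\rangle)$. Let $\mathsf{Val}_N(\mathit{obs})$ be the least cost of a strategy of *horizon* $N$, that is, one that takes at most $N$ actions. A *plan* is a deterministic strategy of finite horizon. Each $\mathsf{Val}_N$ is attained by a plan. Forcing a strategy to quit late shows that $\mathsf{Val}=\inf_N \mathsf{Val}_N$.

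Until Section 4.6, assume that $\mathit{rew}$, $f$ and $\varepsilon$ are at most $1$, and fix an observation function $\mathit{obs}$. Let $p\in(0,1]$ be a lower bound on all positive numbers of the form
$$\mathit{rew}(s),\qquad P(s,a)(g),\qquad P(s,a)(s')\cdot \mathit{obs}(s')(o)\qquad(s,s'\in Q,\ g\in G).$$
Define
$$D=n2^n+1,\qquad b=(p/2)^D,\qquad \Lambda=D/b,\qquad C=\frac3p\Big(\frac{2n\Lambda}{p}\Big)^{n},\qquad K=6C,$$
$$\lambda=\frac1{\lceil 9n\Lambda K/\varepsilon\rceil},\qquad \eta=\lambda^2,\qquad r_1=\lambda^3,\qquad r_{i+1}=r_i^{10},\qquad N=r_n^{-5}.$$
These numbers depend only on $n$, $p$ and $\varepsilon$. They satisfy $\lambda\le\min\{1/9,\,1/\Lambda,\,1/K\}$ and
$$N\le\big(2/(p\varepsilon)\big)^{2^{O(n)}}.\tag{1}$$

**Definition 4 (Alarm extension).** A *ranking* is a bijection $\rho\colon Q\to\{1,\dots,n\}$. The function $\mathit{obs}^\rho$ uses two new observations, the *alarms* $\mathit{ping}$ and $\mathit{toll}$:

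- A state $s$ with $\mathit{rew}(s)=0$ emits $\mathit{ping}$ with probability $r_{\rho(s)}$.
- A state $s$ with $\mathit{rew}(s)>0$ emits $\mathit{toll}$ with probability $\lambda$.

With the remaining probability, $s$ emits a sample of $\mathit{obs}(s)$.

Pings help the agent to locate itself. Tolls warn it that it is paying while it believes it is waiting for free. With terminal rewards no toll is ever emitted, so only one observation is added.

**Theorem 3 (Horizon bound).** *Under the assumptions above, let $\mathit{obs}'$ be any observation function at distance at most $\lambda^6$ from $\mathit{obs}$. Then there is a ranking $\rho$ such that*
$$\mathsf{Val}_N(\mathit{obs}^\rho)\le \mathsf{Val}(\mathit{obs}')+\varepsilon .$$

The main case is $\mathit{obs}'=\mathit{obs}$. The general case lets us compete with all noisy functions at once. The left-hand side may be far below $\mathsf{Val}(\mathit{obs})$, so the theorem does not approximate that value and does not contradict Proposition 1.

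### 4.2 Idle Sets and Components

Let $\approx$ be an equivalence relation on $Q$. An action $a$ is *$\approx$-neutral* in $s$ if $\mathit{rew}(s)=0$ and $P(s,a)$ is supported on the class of $s$. All other steps, including quitting, are *$\approx$-active*. For $Y\subseteq Q$, let
$$\mathit{post}(Y,a,o)=\{s'\in Q\mid P(s,a)(s')\cdot \mathit{obs}(s')(o)>0\text{ for some }s\in Y\}.$$

**Definition 5 (Idle sets).** Let $\mathcal I_0=2^Q$. Let $Y\in\mathcal I_{j+1}$ if some action $a$ is $\approx$-neutral in all states of $Y$ and satisfies $\mathit{post}(Y,a,o)\in\mathcal I_j$ for all $o$. The sets in $\mathcal I=\bigcap_j\mathcal I_j$ are *$\approx$-idle*. An action $a$ is *$\approx$-idle for $Y$* if it is $\approx$-neutral in all states of $Y$ and every $\mathit{post}(Y,a,o)$ is $\approx$-idle. Quitting is never idle.

The sequence $(\mathcal I_j)$ decreases, so $\mathcal I=\mathcal I_{2^n}$. The empty set is idle, and a set is idle exactly if it has an idle action. An agent that knows it is in an idle set can avoid active steps forever. The next lemma gives a quantitative converse.

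**Lemma 1.** *Let $Y\ne\emptyset$, and suppose that the next step of a plan is not $\approx$-idle for $Y$. Then some $s\in Y$ has a path of at most $D-1$ transitions, consistent with the plan, after which the plan takes an $\approx$-active step. Each transition, together with its observation, has probability at least $p$.*

*Proof.* We claim that if $Y\notin\mathcal I_j$, then every plan has such a path with at most $j-1$ transitions. If the plan's next step is active in some state of $Y$, the empty path works. Otherwise this step is an action $a$ with $\mathit{post}(Y,a,o)\notin\mathcal I_{j-1}$ for some $o$. Apply induction to this set and to the continuation of the plan after $o$, and prepend a transition from $Y$. This proves the claim.

In the situation of the lemma, either the next step is active in some state of $Y$, or some $\mathit{post}(Y,a,o)$ lies outside $\mathcal I_{2^n}$. In both cases at most $2^n\le D-1$ transitions suffice. ∎

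**Definition 6 (Components).** Let $\approx_0$ relate all states of $Q$. Let $\Gamma_i$ be the graph on $Q$ with an edge $s\to s'$ whenever $P(s,a)(s')>0$ for some action $a$ that is $\approx_i$-idle for $\{s\}$. Let the classes of $\approx_{i+1}$ be the strongly connected components of $\Gamma_i$. A *component* is a class of $\approx_n$.

Edges of $\Gamma_i$ stay within classes of $\approx_i$, so $\approx_{i+1}$ refines $\approx_i$. There can be at most $n-1$ strict refinements, hence $\approx_{n+1}$ equals $\approx_n$. The components are thus the strongly connected components of $\Gamma=\Gamma_n$. From now on, *neutral*, *active* and *idle* refer to $\approx_n$ unless another relation is named. A state of positive reward has no outgoing edge in $\Gamma$, so it forms a component by itself.

*Example 2 (cntd.).* In both MDPs of Example 1, action $\mathit{wait}$ is idle for every set. In $M_{\mathrm{room}}$ each room is a component. In $M_{\mathrm{shuffle}}$ all rooms form one component.

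### 4.3 The Restart Process

**Definition 7 (Restart process).** Choose an initial plan $\pi_0$. For each component $E$, choose an *exit* $e_E\in E$ and a plan $\pi_E$ that starts in $e_E$ without an initial observation. The *restart process* runs in $M\langle \mathit{obs}\rangle$ and consists of *phases*. The first phase follows $\pi_0$. After each transition into $Q$ and its observation, an independent coin *interrupts* the phase with probability $\eta$. If this happens in component $E$, the current state is replaced by $e_E$, the agent is told $E$, and a new phase follows $\pi_E$.

We first bound the number of active steps in terms of the cost, whatever plans are used.

**Lemma 2.** *Suppose that a restart process has cost $c$ and takes $A$ active steps in expectation. Then $1+A\le C(1+c)$. The same holds if the process is made to quit at the beginning of some fixed phase.*

*Proof.* Let $A_i$ be the expected number of $\approx_i$-active steps, so that $A=A_n$.

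An $\approx_0$-active step is of one of three kinds. It may be quitting, which happens at most once. It may be an action in a state of positive reward, which costs at least $p$. Or it may be an action that can enter $G$, which ends the play with probability at least $p$. Therefore
$$1+A_0\le 2+c/p+1/p\le 3(1+c)/p .$$

Now let $i<n$. Call a step in state $s$ *irregular* if it is not $\approx_i$-idle for $\{s\}$, and let $U$ be the expected number of irregular steps. Condition on the entire past before an irregular step, and apply Lemma 1 with $Y=\{s\}$. With probability at least $(p/2)^{D-1}\ge b$, the process follows the resulting path without interruption. In that case one of the $D$ steps beginning with the present one is $\approx_i$-active. Each active step is counted in this way at most $D$ times. Hence $bU\le DA_i$, that is, $U\le\Lambda A_i$.

All other steps follow edges of $\Gamma_i$, and restarts preserve the $\approx_{i+1}$-class. In a stretch without irregular steps, this class therefore moves through the acyclic graph of strongly connected components of $\Gamma_i$, and it changes at most $n-1$ times. So the expected total number of class changes is at most $n(1+U)$.

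An $\approx_{i+1}$-active step that is not irregular has reward zero and stays in $Q$. It must therefore change the class with probability at least $p$. It follows that
$$1+A_{i+1}\le 1+U+\frac{n(1+U)}p\le\frac{2n\Lambda}{p}\,(1+A_i).$$
Applying this inequality $n$ times proves the lemma. ∎

**Lemma 3.** *Let $\mathit{obs}'$ be as in Theorem 3. The exits and plans can be chosen so that the restart process has cost at most $\mathsf{Val}(\mathit{obs}')+\lambda K$, and so that its expected numbers of phases and of active steps are both at most $K$.*

*Proof.* *Choice of exits and plans.* Let $v(s)\le1$ be the infimum cost, under $\mathit{obs}'$, of plans started in $s$. Put $w(E)=\min_{s\in E}v(s)$. Choose $\pi_0$ with cost at most $\mathsf{Val}(\mathit{obs}')+\lambda/2$ under $\mathit{obs}'$.

For a component $E$, take a state of $E$ and a plan from it with cost at most $w(E)+\lambda/2$ under $\mathit{obs}'$. Every play of this plan contains an active step, because its last step is active. Before the first active step, the play stays in $E$ and costs nothing. The cost of the plan is thus an average of the costs of its continuations from the first active step. Choose a state $e_E$ and a continuation $\pi_E$ whose cost is at most this average. Then $\pi_E$ has cost at most $w(E)+\lambda/2$ from $e_E$, and *its first step is active in $e_E$*.

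*One phase.* Define the *score* of a phase as the cost it incurs, plus $w(E')$ if it is interrupted in component $E'$. First run the phase under $\mathit{obs}'$. If it is interrupted in $s\in E'$, then continuing the plan would cost at least $v(s)\ge w(E')$ in expectation. So the expected score is at most the cost of the plan.

Now couple this run with one under $\mathit{obs}$. A phase contains at most $1+1/\eta\le2/\eta$ observations in expectation, so the runs diverge with probability at most $2\lambda^6/\eta$. After a divergence, every further action requires surviving another coin. The remaining expected score is then at most $(1-\eta)/\eta+1=1/\eta$. Passing to $\mathit{obs}$ therefore adds at most $2\lambda^6/\eta^2=2\lambda^2\le\lambda/2$.

Hence, under $\mathit{obs}$, the first phase has expected score at most $\mathsf{Val}(\mathit{obs}')+\lambda$. A phase started in $e_E$ has expected score at most $w(E)+\lambda$.

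*All phases.* Let $c_m$ be the expected cost of the first $m$ phases, and let $Z_m\le m$ be the expected number of these phases that are started. When we add the bounds on the scores, the $w$-terms telescope. Since $w\ge0$, we obtain
$$c_m\le \mathsf{Val}(\mathit{obs}')+\lambda Z_m.\tag{2}$$
If the process quits at the beginning of phase $m+1$, its cost is at most $c_m+1\le2+\lambda Z_m$. Every phase but the first begins with an active step, so Lemma 2 gives $Z_m\le C(3+\lambda Z_m)$. As $\lambda C\le1/2$, this implies $Z_m\le6C=K$.

Let $m\to\infty$. The expected number of phases is at most $K$, and by (2) the cost is at most $\mathsf{Val}(\mathit{obs}')+\lambda K\le2$. By Lemma 2, the expected number of active steps is at most $3C\le K$. ∎

Fix these exits and plans. We do not need to compute them, because the algorithm will search over observation functions.

A real agent can carry out a restart only if it can afford to wait. We show that it almost always can. After a transition into $Q$ and its observation, let $x$ be the conditional distribution of the current state, given everything the agent has seen in the restart process. Let $Y(x)$ be an idle set of maximal $x$-probability, with ties broken by a fixed rule.

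**Lemma 4.** *The probability that some interruption occurs in a state outside $Y(x)$ is at most $\eta\,n\Lambda K$.*

*Proof.* Let $\nu_t=1-x(Y(x))$ after the $t$-th transition, and let $\nu_t=0$ if the play has ended. Suppose that $\nu_t>0$. The complement of $Y'=\{s\mid x(s)\ge\nu_t/n\}$ has probability less than $\nu_t$. By the maximality of $Y(x)$, the set $Y'$ is not idle.

Apply Lemma 1 to $Y'$ and the current plan. The current state is the start of the resulting path with conditional probability at least $\nu_t/n$. The pending coin does not interrupt with probability at least $1/2$. The path is then followed without interruption with probability at least $(p/2)^{D-1}$. So one of the next $D$ steps is active with conditional probability at least $b\nu_t/n$.

Summing over $t$ and using Lemma 3 yields $\sum_t\mathbb E[\nu_t]\le n\Lambda K$. The coins are independent of the state, so the probability in question is at most $\eta\sum_t\mathbb E[\nu_t]$. ∎

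### 4.4 Reaching an Exit with Pings

Let $\rho$ sort the states by their distance in $\Gamma$ to the exit of their component, breaking ties arbitrarily. We identify each state with its rank and work in $M\langle \mathit{obs}^\rho\rangle$. Every state $j$ that is not an exit has an action $a_j$ that is idle for $\{j\}$ and can lead to a state smaller than $j$. For every idle set $Y$, fix an idle action $a(Y)$.

A *round* starts from an idle set $Y$ and an action $a$ that is idle for it. The agent plays $a$. On an ordinary observation $o$, it replaces $Y$ by $\mathit{post}(Y,a,o)$, replaces $a$ by the fixed idle action of this new set, and repeats. The round ends at the first ping.

Let $R$ be the set of states that can be entered during the round if it starts in some state of the initial set $Y$. If the ping arrives on the $t$-th step of the round, the agent's *guess* is
$$\min\{\,i\in R\mid t\le r_i^{-6}\,\}.$$

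**Definition 8 (Homing).** *Homing* from an idle set $Y$ begins with a round from $(Y,a(Y))$. If the guess $j$ of a round is an exit, homing returns $j$. Otherwise it continues with a round from $(\{j\},a_j)$. The agent quits if it sees a toll, if its set is empty, or if no guess exists.

A round is *wrong* if it ends with a ping and its guess is missing or differs from the current state.

*Example 3 (cntd.).* In $M_{\mathrm{room}}$ every room is an exit, and one round identifies the room from the time of the ping. In $M_{\mathrm{shuffle}}$ the first ping comes from the state of rank $1$ with high probability, and the other rooms remain hidden. This is why the exit must have the smallest rank in its component.

**Lemma 5.** *Suppose that homing from an idle set $Y$ starts in a state $s\in Y$. With probability at least $1-3r_1$, no round is wrong, and homing ends in and returns the exit of the component of $s$. Until it returns or completes a wrong round, homing costs nothing and takes at most $r_n^{-4}$ steps in expectation.*

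*Proof.* We consider only the rounds up to and including the first wrong one. Each starts in a state of its set, and the current state stays in the tracked set until the ping. All steps are therefore neutral, so they cost nothing and stay in the component of $s$. Every state entered belongs to some idle set. It thus has reward zero, emits no toll, and pings with probability at least $r_n$. In particular, each round has expected length at most $1/r_n$.

*One round.* A *configuration* consists of the current state, set and action. After the first step, the set determines the action, which leaves at most $n2^n$ configurations. If state $i$ can be entered from a configuration at all, it can hence be entered within $D$ steps. With probability at least $br_i$, the round follows such a path and ends with a ping from $i$.

The steps taken from configurations from which $i$ can still be entered form an initial segment of the round. By the preceding paragraph, this segment has expected length at most $D/(br_i)=\Lambda/r_i\le r_i^{-2}$. For $i\in R$, consider two events.

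- State $i$ pings later than step $r_i^{-6}$. By Markov's inequality, this has probability at most $r_i^4$.
- A state larger than $i$ pings within the first $r_i^{-6}$ steps. This has probability at most $r_i^{-6}r_{i+1}=r_i^4$.

Suppose that state $j$ pings and none of these events occurs for any $i\in R$. Excluding the first event for $j$ ensures that the guess exists and is at most $j$. Excluding the second event for all $i<j$ in $R$ ensures that it is not smaller. So, given the past, the round is wrong with probability at most $\sum_{i\in R}2r_i^4$.

*Counting rounds.* Let $\mu_i$ be the expected number of rounds, other than the first, with $\min R\le i$. Thus $\mu_0=0$. Such a round starts from a singleton, so $\min R$ can be entered from its actual starting state. It therefore ends with a ping from a state at most $i$ with probability at least $br_i$.

A round that ends with such a ping is either the last one we consider, or it is followed by a round from $(\{j\},a_j)$ with $j\le i$. By the choice of $a_j$, that next round has $\min R\le i-1$. Hence
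$$b\,r_i\,\mu_i\le1+\mu_{i-1}.$$
Since $2/b\le\Lambda\le1/r_i$, this gives $1+\mu_i\le(1+\mu_{i-1})\,r_i^{-2}$. Induction yields $1+\mu_i\le r_i^{-3}$, using $r_{i-1}^{-3}\le r_i^{-1}$ for $i\ge2$.

The expected number of rounds with $i\in R$ is at most $1+\mu_i$. So some round is wrong with probability at most
$$\sum_{i=1}^n(1+\mu_i)\cdot2r_i^4\le2\sum_{i=1}^nr_i\le3r_1 .$$
The expected number of steps is at most $(1+\mu_n)/r_n\le r_n^{-4}$. In particular, homing almost surely returns or completes a wrong round. If no round is wrong, the returned exit is the current state, which lies in the component of $s$. ∎

### 4.5 Proof of the Horizon Bound

*Proof (of Theorem 3).* Take the exits and plans from Lemma 3 and the ranking from Section 4.4.

*The strategy.* In $M\langle \mathit{obs}^\rho\rangle$, the agent imitates the restart process and tosses the interruption coins itself. At an interruption, it computes the set $Y(x)$ that the restart process assigns to the observations of the current phase, and it starts homing from this set. If homing returns $e_E$, it continues with $\pi_E$. Outside homing, it quits on any alarm and on any observation sequence that is impossible in the restart process. It also quits after $N$ actions in total, so its horizon is $N$.

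*The coupling.* We generate a run of this strategy from a run of the restart process. Each observation is independently replaced by an alarm with the probability from Definition 4, and a run of homing is inserted at each interruption. The two runs agree, apart from the free steps of homing, until the first of the following *failures*.

- (F1) An alarm occurs outside homing.
- (F2) An interruption occurs in a state outside $Y(x)$.
- (F3) A round is wrong.
- (F4) The limit of $N$ actions is reached.

The expected cost incurred before the first failure is at most the cost of the restart process, and so at most $\mathsf{Val}(\mathit{obs}')+\lambda K$. It remains to bound the cost incurred afterwards.

*Failure (F1).* The restart process makes at most $1+K/\eta\le2K/\eta$ observations in expectation. So a ping causes (F1) with probability at most $2Kr_1/\eta=2\lambda K$. A state of positive reward is its own exit, so each observation made there is followed by an active step in that state. Hence a toll causes (F1) with probability at most $\lambda K$. The agent then quits at cost at most $1$. The contribution is at most $3\lambda K$.

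*Failures (F2) and (F3).* By Lemmas 3, 4 and 5, one of these is the first failure with probability at most
$$\eta\,n\Lambda K+3r_1K\le\lambda^2(n\Lambda+1)K .$$
The agent may not notice such a failure. However, every later visit to a state of positive reward produces a toll with probability $\lambda$, and every toll makes the agent quit. There are thus at most $1/\lambda$ such visits in expectation. Counting also the current state and the end of the play, the remaining expected cost is at most $2+1/\lambda\le2/\lambda$. The contribution is at most $2\lambda(n\Lambda+1)K$.

*Failure (F4).* Without the limit, the expected number of actions until the play ends or another failure occurs is at most $K/\eta+Kr_n^{-4}\le2Kr_n^{-4}$. By Markov's inequality, (F4) is the first failure with probability at most $2Kr_n\le\lambda K$. The agent then quits, so the contribution is at most $\lambda K$.

Altogether,
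$$\mathsf{Val}_N(\mathit{obs}^\rho)\le \mathsf{Val}(\mathit{obs}')+(7+2n\Lambda)\lambda K\le \mathsf{Val}(\mathit{obs}')+9n\Lambda K\lambda\le \mathsf{Val}(\mathit{obs}')+\varepsilon.\qquad∎$$

### 4.6 The Algorithms

The horizon in Theorem 3 depends on the smallest positive observation probability, which can be arbitrarily small for noisy competitors. We remove this dependence by rounding at a scale where the competitor has no probabilities.

**Theorem 4.** *Let $k$ be as in Theorem 1. Given an MDP $M$, a penalty $f$, a budget $B$ and a rational $\varepsilon>0$, one can compute a rational, possibly noisy function with at most $B+k$ observations and a plan whose cost is at most $\mathsf{Val}(\mathit{obs}')+\varepsilon$ for every $\mathit{obs}'$ with at most $B$ observations. Doubly exponential time suffices if this is required only for all deterministic $\mathit{obs}'$, or only for one given rational $\mathit{obs}'$.*

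*Proof.* Rescale $\mathit{rew}$, $f$ and $\varepsilon$ by a common factor so that all are at most $1$. Let $p_M$ be the least positive reward or transition probability. For $y\in(0,1]$, let $\lambda(y)$ and $N(y)$ be the parameters of Section 4.1 for $p=y\,p_M$ and accuracy $\varepsilon/2$. Define
$$y_0=1,\qquad y_{j+1}=\frac{\min\{y_j,\lambda(y_j)^6\}}{2B},\qquad N^*=\max_{0\le j\le nB}N(y_j).$$

Consider any $\mathit{obs}'$ with at most $B$ observations. It consists of at most $nB$ probabilities. So for some $j\le nB$, none of them lies in $[y_{j+1},y_j)$. In each state, move all probabilities below $y_{j+1}$ to a most likely observation, whose probability is at least $1/B>y_{j+1}$. The resulting function $\mathit{obs}$ has all positive probabilities at least $y_j$, and its distance from $\mathit{obs}'$ is at most $By_{j+1}\le\lambda(y_j)^6$. By Theorem 3, some function with at most $B+k$ observations satisfies
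$$\mathsf{Val}_{N^*}\le \mathsf{Val}(\mathit{obs}')+\varepsilon/2 .$$

A plan of horizon $N^*$ sees at most $N^*+1$ observations and pays at most $N^*+1$. Changing the observation function by distance $\xi$ thus changes its cost by at most $(N^*+1)^2\xi$. Take $\xi=\varepsilon/(2(N^*+1)^2)$. Enumerate a finite rational grid of functions with $B+k$ observations that comes within distance $\xi$ of every such function. For each grid point, evaluate the finitely many plans of horizon $N^*$, and return the best pair. This proves the first claim.

For the second claim, apply Theorem 3 with $\mathit{obs}=\mathit{obs}'$ and accuracy $\varepsilon/2$. Up to renaming, there are at most $n^n$ deterministic functions, and there are $n!$ rankings. By (1), the horizon is doubly exponential in the input size. For each alarm extension, Appendix A.2 computes in doubly exponential time a number within $\varepsilon/4$ of $\mathsf{Val}_N$, together with a plan whose cost is within $\varepsilon/4$ of that number. Return the candidate with the smallest number. ∎

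*Proof (of Theorem 1).* Each part applies Theorem 4 with a suitable penalty.

(a) Let $f(s)$ be the expected reward from $s$ when actions are chosen uniformly at random. Without dead ends, $f$ is finite, rational and computable in polynomial time. Follow the computed plan, and switch to uniformly random actions where it would quit. This finite-memory strategy reaches $G$ almost surely, and its expected reward equals the cost of the plan. Since $\mathsf{Val}\le \mathsf{MinExpRew}$, this is at most $\mathsf{Opt}_B(M)+\varepsilon$.

(b) Set all rewards to $0$ and let $f=1$. The cost of a plan is then its probability of missing $G$. Hence $1-\mathsf{Val}(\mathit{obs}')$ is the supremum probability of reaching $G$ under $\mathit{obs}'$. The rewards are terminal, so $k=1$. Where the plan would quit, act arbitrarily.

(c) Let $f=(\tau+\varepsilon)/\varepsilon$, and evaluate the computed plan. If its cost exceeds $\tau+\varepsilon$, then $\mathsf{Opt}_B(M)>\tau$. Otherwise it collects expected reward at most $\tau+\varepsilon$, and it quits with probability at most $(\tau+\varepsilon)/f=\varepsilon$. ∎

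## 5 Conclusion and Future Work

With noisy observations, a small increase of the budget makes optimal observability approximable against arbitrary strategies. Two extra observations suffice for expected rewards in MDPs without dead ends. One suffices, and is necessary, for terminal rewards in such MDPs and for reachability probabilities in all MDPs.

We do not know whether one extra observation also suffices for general rewards. Our proof uses the second only to bound the cost after an unnoticed failure. The results concern computability, and our alarm rates are far too small for practical use. Better bounds, the exact complexity of the problem, and long-run average objectives remain to be studied.

## A Appendix

### A.1 Proof of Proposition 2

Let $B=k+1$, so that $B+k=2B-1$. Take an automaton as in Proposition 1, with $\gamma=1/(8B)$. Add a letter that resets every state to $q_0$. This does not change the set of acceptance probabilities.

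*Construction.* The MDP contains $B$ copies of the automaton, with states $(q,j)$, and a separate initial state. From the initial state, every action chooses a copy $j$ uniformly. It then moves to $(q_0,j)$ with probability $1/2$, and to a uniformly random state of copy $j$ otherwise.

Actions are tagged as in Theorem 2. In copy $j$, a letter with tag $j$ simulates the automaton within that copy. The action $(\mathit{end},j)$ leads to $\mathit{win}$ or $\mathit{lose}$ as before. Every other tag leads to a state $\mathit{bad}$. For the first claim, $\mathit{bad}$ is an absorbing dead end. For the second claim, it is a goal of reward $2B|X|$. All non-goal states have reward $0$.

*Correctness.* Suppose that some word is accepted with probability at least $1-\gamma$. The agent observes the copy and plays the reset letter, this word, and $\mathit{end}$. So $\mathsf{Opt}^{\det}_B\le1/(8B)$.

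Suppose instead that every word is accepted with probability at most $\gamma$. Consider a function with at most $2B-1$ observations, deterministic in the case of the second claim.

- Suppose that states of two different copies can emit the same observation. Each of these states is entered by the first transition with probability at least $1/(2B|X|)$, and no tag is correct for both. The expected reward is then infinite in the first construction and at least $1$ in the second.
- Otherwise the copies use disjoint sets of observations, so some copy uses only one. That copy is entered at $q_0$ with probability at least $1/(2B)$. Within it, the agent's actions are independent of the automaton's transitions, so it wins with probability at most $\gamma$. The expected reward is at least $(1-\gamma)/(2B)\ge1/(4B)$.

Running either hypothetical algorithm with $\varepsilon=1/(16B)$ and evaluating its output would distinguish the two kinds of automata. This contradicts Proposition 1. ∎

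### A.2 Finite-Horizon Planning

We recall the standard grid method (cf. [13] and [2, Lemma 11]). Let rewards and penalties be at most $1$, and let the horizon be $N$. The cost of a plan is linear in the initial distribution, with coefficients in $[0,N+1]$. Both the cost of a plan and the optimal cost are therefore $(N+1)$-Lipschitz in the $\ell_1$-norm.

Take a grid of $(n/\xi)^{O(n)}$ distributions on $Q$ that comes within $\ell_1$-distance $\xi$ of every distribution. Run backward induction on pairs of a grid point and a number of remaining actions, rounding each Bayesian update to the grid. Also round the distribution obtained from the initial observation. The minimizing choices define a plan that stores only such a pair.

Each rounding contributes an error of at most $(N+1)\xi$. By induction on the number of remaining actions, the computed value is within $(N+1)^2\xi$ of both $\mathsf{Val}_N$ and the true cost of this plan. With $\xi=\varepsilon/(4(N+1)^2)$, both errors are at most $\varepsilon/4$. The running time is polynomial in $(nN/\varepsilon)^n$ and in the encoding length of the POMDP. For the alarm extensions in Theorem 4, it is doubly exponential by (1).
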